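# A CUBE-ROOT LAW FOR WAIT TIME REPORTING WITH RANDOMLY DRAWN CUSTOMERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compton and Wang [7] show that a restaurant reporting its wait to $N$ customers needs at most $N+1$ signals, and they propose optimizing the report on a random sample of customers. We ask what the optimal scheme for such a sample looks like, when utilities are linear and waits are bounded. If the log-density of the customers' thresholds has bounded variation, then with high probability every optimal scheme, for all priors at once, has $O(N^{1/3})$ signals after equivalent signals are merged. This order is attained when the threshold density is positive with a continuous negative derivative and the prior has a continuous positive density. In that setting, the optimal scheme beats truthful reporting on the sample by an asymptotically constant multiple of $N^{-2/3}$, and loses to it on the population by one third as much. The best interval scheme obeys the same law with a strictly smaller constant.

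## 1. Introduction

In the model of Compton and Wang [7], a restaurant commits to a way of reporting its wait time. Each of $N$ customers comes if the expected wait is at most her personal threshold. Compton and Wang bound the number of signals by $N+1$, observe that reporting intervals can be suboptimal, and suggest solving a linear program on a sample of thresholds.

What does that program return on a typical sample? We determine how many signals it uses, whether they are intervals, and how much it overfits. With waits in $[0,1]$ and thresholds drawn independently with density $g$, the answers are as follows.

- If $\log g$ has bounded variation on $[0,1]$, then with high probability $O(N^{1/3})$ signals are exactly optimal. The prior may be discrete, and it may be chosen after the sample is seen (Theorem 4.3).
- Suppose that $g$ is positive and $C^1$ with $g'<0$, and that the prior has a continuous positive density. Then the sample optimum beats truthful reporting by $(\gamma_2J+o(1))N^{-2/3}$ per customer, in probability, and loses one third of this amount on the population. Here $J$ is an explicit integral and $\gamma_2$ is a universal constant. Interval schemes satisfy the same statements with a universal constant $\gamma_1<\gamma_2$ (Theorem 6.2).
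- In that setting, with high probability, order $N^{1/3}$ signals are necessary and no interval scheme is optimal. The condition on $g$ is needed only on one interval, provided the population has a unique optimum and that optimum reveals the waits there (Theorem 7.1).

### 1.1. An Illustrative Example.

Let three customers have thresholds of 1, 2 and 4 minutes, and let the wait be equally likely to be 1, 2, 4 or 8 minutes. Plotting attendance against the wait gives the points $(1,3),(2,2),(4,1),(8,0)$. They form a convex chain with a corner at each interior point, so any pooling loses customers and all four signals are needed. With thresholds $1,2,\dots,2^{N-1}$, the same construction needs $N+1$ signals.

Now move the middle threshold from 2 to 3. Take one part of a signal that attracts three customers and two parts of a signal that attracts one. The mixture has expected wait at most 3, so it attracts at least two customers instead of an average of $5/3$. Whatever the prior, no optimal scheme uses both signals. We will see that random thresholds produce such obstructions in abundance.

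To see why intervals can fail, as in [9], let the wait be uniform on $[0,12]$ and take two thresholds, 4 and 8. Attendance at expected wait $m$ is at most $3-m/4$, so average attendance is at most $3/2$. Announcing whether the wait lies in $[1,7]$ attains this value. An interval scheme would have to cover $[0,12]$ by disjoint intervals centred at 4 and 8, which is impossible.

## 2. Related Work

The general bounds on the number of signals in Bayesian persuasion are the number of actions and the number of states [12]. The first gives the bound $N+1$ of [7], which our example shows to be tight in the worst case. Work on coarse communication [3, 18] studies a sender whose signal budget binds. We count the signals that an unconstrained sender chooses to use.

When payoffs depend only on the posterior mean, some optimal scheme is a *bi-pooling* scheme [2, 15]. Dworczak and Martini [8] give conditions under which intervals suffice, and we use their idea of a convex price function in Lemma 5.4. The worst-case ratio between interval schemes and general schemes is $1/2$. It is $2/3$ for a uniform prior when at least three signals are allowed [4, 6]. Kamenica and Lin [13] ask how often deterministic schemes are optimal for random preferences over a fixed action set. To our knowledge, the size and second-order value of the optimum for sampled thresholds have not been studied.

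Our exponents belong to the family of cube-root asymptotics [14]. The closest probabilistic results concern Brownian motion minus a parabola. Groeneboom [10] counts the vertices of its concave majorant. Its expected maximum is three times the expected square of the maximizer [10, 11], which is the one-dimensional ancestor of our factor three. Longest convex chains among independent planar points also have order $N^{1/3}$ [1, 5]. Those results do not apply directly here: our points are dependent, our majorants are convex, and there is no least convex majorant.

## 3. Our Model

The wait $t$ has a prior $\mu$ on $[0,1]$. Customer $i$ has utility $x_i-t$, so she comes exactly when the posterior mean of $t$ is at most $x_i$. The thresholds $x_1,\dots,x_N$ are independent and identically distributed. Their law has a density $g$ on $[0,1]$ and may also put mass outside $[0,1]$. The sample demand and population demand are
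$$D_N(m)=\frac1N\#\{i:x_i\ge m\},\qquad D(m)=\mathbb P(x_1\ge m).$$

The restaurant sees the thresholds and commits to a public, possibly randomized, signalling scheme. A scheme matters only through the law $\nu$ of its posterior mean. The attainable laws are those with $\int p\,d\nu\le\int p\,d\mu$ for every continuous convex $p$ [9], and they form a weakly compact convex set. Truthful reporting is $\nu=\mu$.

A scheme is *optimal* if it maximizes $\int D_N\,d\nu$. One exists because $D_N$ is upper semicontinuous. For finitely supported $\mu$, this is the problem addressed by the linear program of [7].

Signals that attract the same customers can be merged without changing the value. We write $K$ for the number of signals of positive probability that remain after merging.

An *interval scheme* chooses countably many disjoint open intervals, called *cells*. It reports the cell containing $t$, and it reports $t$ exactly if there is no such cell. A *bi-pooling scheme* is defined in the same way, except that each cell may be divided between two signals of its own. We use the following result.

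**Fact 3.1** ([2, 15]). *If $\mu$ has a positive density on a compact interval, then every extreme point of the set of attainable laws is induced by a bi-pooling scheme.*

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 4. Relating Required Signals to Convex Chains

Call sampled thresholds $y_0<\dots<y_k$ in $[0,1]$ a *chain with $k$ links* if the piecewise linear interpolation of $D_N$ at these points is convex and is at least $D_N$ on $[y_0,y_k]$. This definition does not involve the prior.

**Lemma 4.1.** *If an optimal scheme for some prior has $K\ge k+2$, then the sample contains a chain with $k$ links.*

*Proof.* Merge equivalent signals, and let $m_1<\dots<m_K$ be the posterior means. Given $m_i<m<m_j$, divert small fractions of signals $i$ and $j$ to a new signal with mean $m$. The old signals keep their means. Optimality therefore implies that $D_N(m)$ is at most the height at $m$ of the chord joining $(m_i,D_N(m_i))$ to $(m_j,D_N(m_j))$. Hence the interpolation at $m_1,\dots,m_K$ is convex and lies above $D_N$.

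For $i<K$, the chord from $m_i$ to $m_{i+1}$ is strictly decreasing. So $D_N$ drops immediately to the right of $m_i$, and $m_i$ is a threshold. Thus $m_1,\dots,m_{k+1}$ is a chain. □

To count chains, we need the probability that the demand stays below one chord. For uniform thresholds it is given by the classical cycle lemma. The next estimate allows nonuniform ones.

**Lemma 4.2.** *Let $Z_1<\dots<Z_{d-1}$ be the order statistics of $d-1$ independent points of $[0,1]$, drawn from a density with values in $[e^{-\epsilon},e^{\epsilon}]$. Then, for an absolute constant $C$,*
$$\mathbb P(Z_i\le i/d\text{ for all }i)\le C\,\frac{1+d\epsilon^2}{d}.$$

*Proof.* We may assume that $d\ge3$ and $\epsilon\le1$. Applying the distribution function to the $Z_i$ gives uniform order statistics $U_i$. The event in question implies
$$dU_i\le(1+2\epsilon)i,\qquad d(1-U_{d-i})\ge(1-2\epsilon)i\qquad(1\le i\le n),$$
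where $n=\lfloor d/3\rfloor$.

The $d$ spacings of the $U_i$, multiplied by $d$, have the law of independent standard exponentials $\xi_1,\dots,\xi_d$ conditioned to sum to $d$. Let $\varphi_m$ be the density of a sum of $m$ such variables. The joint density of the first $n$ and last $n$ variables, relative to its unconditioned version, is at most $\sup\varphi_{d-2n}/\varphi_d(d)$. By Stirling's formula, this ratio is bounded by an absolute constant. It therefore suffices to show, for each of the two walks
$$Y_i=\sum_{j\le i}\bigl(2\epsilon\pm(\xi_j-1)\bigr),$$
that $\pi_n:=\mathbb P(Y_1,\dots,Y_n\ge0)\le C(\epsilon+n^{-1/2})$.

Reversing the steps shows that $\pi_i=\mathbb P(Y_i=\max_{0\le j\le i}Y_j)$. When the walk is at its running maximum, the next step raises that maximum by at least $\mathbb E(\pm(\xi_1-1))^+=1/e$ in expectation. Since $\pi_i$ is nonincreasing, Doob's inequality gives
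$$\frac{n\pi_n}{e}\le\mathbb E\max_{0\le j\le n}Y_j\le2\epsilon n+2\sqrt n.\qquad\square$$

**Theorem 4.3.** *Suppose $g>0$ and $\log g$ has total variation at most $V$ on $[0,1]$. There is a constant $C=C(V)$ such that, for all $N,k\ge1$, the following holds with probability at least*
$$1-(CN/k^3)^{k/2}.$$
*For every prior on $[0,1]$, every optimal scheme has $K\le k+1$. In particular, $K=O(N^{1/3})$ with probability at least $1-e^{-N^{1/3}}$.*

*Proof.* We may assume $k\ge N^{1/3}$. By Lemma 4.1, it suffices to bound the probability of a chain with $k$ links.

Let the number of customers be Poisson with mean $N$. It equals $N$ with probability at least $1/(e\sqrt N)$, so returning to the original model costs at most a factor $e\sqrt N$. The thresholds in $[0,1]$ now form a Poisson process of intensity $Ng$.

For a candidate chain, let $d_j-1$ be the number of thresholds in $(y_{j-1},y_j)$, and put
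$$s_j=\frac{N(y_j-y_{j-1})}{d_j}.$$
The $j$th chord has slope $-1/s_j$, so convexity means $s_1\le\dots\le s_k$. We need only count chains with $\sum_jd_j\le N$.

By the multivariate Mecke formula [17], the expected number of these chains is the integral, against $\prod_{j=0}^kNg(y_j)\,dy_j$, of the probability that the $y_j$ form such a chain when added to the process. For fixed $y_0,\dots,y_k$, the gaps are independent.

Write $a=\inf g$ and $b=\sup g$ on $[0,1]$, so that $b\le e^Va$. The count in gap $j$ is Poisson with mean $\rho d_j$, where $\rho\ge as_j$. Using $d!\ge\sqrt d\,(d/e)^d$ and $\rho e^{1-\rho}\le1$, the probability that this count equals $d_j-1$ is at most
$$\frac{(\rho e^{1-\rho})^{d_j}}{\rho\sqrt{d_j}}\le\frac{e^{1-as_j}}{\sqrt{d_j}}.$$
Given the count, the demand stays below the chord exactly when the rescaled thresholds in the gap satisfy the event of Lemma 4.2. That lemma applies with $\epsilon_j$ equal to the oscillation of $\log g$ on the gap. After the change of variables from $(y_1,\dots,y_k)$ to $(s_1,\dots,s_k)$, link $j$ therefore contributes at most
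$$C\,b\,e^{-as_j}\,d_j^{-1/2}(1+d_j\epsilon_j^2)\,ds_j.$$

We bound the product of these contributions in three parts. First, since $\sum\epsilon_j\le V$,
$$\prod_j(1+d_j\epsilon_j^2)\le\prod_j(1+d_jN^{-2/3})(1+N^{1/3}\epsilon_j)^2\le e^{(1+2V)N^{1/3}}\le C^k.$$
Second, the integral of $\prod_jbe^{-as_j}$ over $0\le s_1\le\dots\le s_k$ is $(b/a)^k/k!$. Third,
$$\sum_{d_1+\dots+d_k\le N}\ \prod_jd_j^{-1/2}\le e^k\Bigl(\sum_{d\ge1}d^{-1/2}e^{-kd/N}\Bigr)^k\le e^k\Bigl(\frac{\pi N}{k}\Bigr)^{k/2}.$$

The integral over $y_0$ contributes at most $N$. In the original model, the probability of a chain is thus at most
$$eN^{3/2}\,\frac{C^k}{k!}\Bigl(\frac Nk\Bigr)^{k/2}.$$
The theorem follows from $k!\ge(k/e)^k$ and $N^{3/2}\le k^{9/2}\le C^k$. □

The matching lower bound will come from a study of the optimal value.

## 5. Structure of the Brownian Problem

Where $D''>0$, the sample demand at scale $N^{-1/3}$ resembles Brownian motion plus a parabola, up to an affine function. This section defines the constants of that limiting problem. Throughout, $B$ is a two-sided standard Brownian motion.

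Here we let $\mu$ be any measure with a positive bounded density on an interval of the line, and we do not normalize its mass. For a bounded subinterval $I$ and a payoff $v$, the *gain* of a scheme $\nu$ for $\mu|_I$ is $\int v\,d\nu-\int_Iv\,d\mu$. Let $\Phi_1(v;I)$ be the supremum of the gain over interval schemes, and $\Phi_2(v;I)$ the supremum over all schemes.

Both quantities are nonnegative and nondecreasing in $I$. They are unchanged when an affine function is added to $v$, and they satisfy
$$|\Phi_r(v;I)-\Phi_r(\tilde v;I)|\le2\mu(I)\sup_I|v-\tilde v|.\tag{5.1}$$

For a cell $Q$, let $w_r(Q)$ be the supremum of the gain over schemes for $\mu|_Q$ with at most $r$ signals. Let $v$ be continuous. Then, for $r=1,2$, the quantity $\Phi_r(v;I)$ is the supremum of $\sum_jw_r(Q_j)$ over finite families of disjoint cells in $I$. For $r=2$, this uses Fact 3.1 and the existence of an extreme maximizer.

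Put $\Delta(x)=\sup_{Q\ni x}w_2(Q)^+$. Suppose points $z_i$ cut $I$ into finitely many pieces $I_j$. Every cell either lies in one piece or contains a cut point, so
$$\sum_j\Phi_r(v;I_j)\le\Phi_r(v;I)\le\sum_j\Phi_r(v;I_j)+\sum_i\Delta(z_i).\tag{5.2}$$

**Lemma 5.1.** *On an interval $Q$ of length $\ell$, suppose that $\mu$ has density at least $a$ and that $q''\ge\kappa>0$. If a scheme $\nu$ for $\mu|_Q$ has at most $k$ posterior means, then*
$$\int_Qq\,d\mu-\int q\,d\nu\ge\frac{a\kappa\ell^3}{24k^2}.$$

*Proof.* Since $q-\kappa t^2/2$ is convex, the left side is at least $\kappa/2$ times the integrated squared difference between the wait and its posterior mean. That integral is at least
$$a\int_Q\operatorname{dist}(t,\operatorname{supp}\nu)^2\,dt\ge\frac{a\ell^3}{12k^2}.\qquad\square$$

**Lemma 5.2.** *Suppose $\mu$ has density in $[a,b]$, with $a>0$. Let $v(t)=\sigma B(\tau(t))+q(t)$, where $\sigma>0$, $0\le\tau'\le b$ and $q''\ge\kappa>0$. Then $\mathbb E\Delta(x)\le C\sigma^2$ for every $x$, where $C=C(a,b,\kappa)$.*

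*Proof.* Let $\omega(\ell)=\sigma\sup_{|t-x|\le\ell}|B(\tau(t))-B(\tau(x))|$, so that $\mathbb E\,\omega(\ell)^4\le C\sigma^4\ell^2$. By Lemma 5.1, a cell $Q\ni x$ of length $\ell$ satisfies
$$w_2(Q)\le2b\ell\,\omega(\ell)-c\ell^3.$$

Put $h=\sigma^{2/3}$. For $\ell\le h$, this bound is at most $2bh\,\omega(h)$, which has expectation at most $C\sigma^2$. For $2^{j-1}h<\ell\le2^jh$, use $(X-Y)^+\le X^4/Y^3$ to bound it by $C\omega(2^jh)^4/(2^jh)^5$. This has expectation at most $C\sigma^28^{-j}$. Summing over $j\ge1$ proves the claim. □

For the rest of this section, $\mu$ is Lebesgue measure. Define
$$\phi_r(L)=\mathbb E\,\Phi_r\bigl(B(t)+t^2/2;[0,L]\bigr).$$
For constants $s,\kappa>0$, Brownian scaling gives
$$\mathbb E\,\Phi_r\bigl(B(st)+\kappa t^2/2;[0,L]\bigr)=\frac s\kappa\,\phi_r\bigl(L\kappa^{2/3}s^{-1/3}\bigr).\tag{5.3}$$

**Lemma 5.3.** *For $r=1,2$, the limit $\gamma_r=\lim_{L\to\infty}\phi_r(L)/L$ exists and lies in $(0,\infty)$.*

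*Proof.* Up to an affine function, every translate of $B(t)+t^2/2$ has the same law. So $\phi_r$ is superadditive by (5.2), and the limit exists and equals $\sup_L\phi_r(L)/L$. By (5.2) and Lemma 5.2, $\phi_r(L)\le\lceil L\rceil(\phi_r(1)+C)$, so the limit is finite. Finally, the option of pooling all of $[0,1]$ gives
$$\phi_r(1)\ge\mathbb E\Bigl(B(\tfrac12)-\int_0^1B(t)\,dt-\tfrac1{24}\Bigr)^+>0.\qquad\square$$

The next lemma shows that configurations like our two-customer example occur at a positive rate along the Brownian path.

**Lemma 5.4.** *We have $\gamma_1<\gamma_2$.*

*Proof.* We first construct a deterministic payoff for which intervals fall short. Let $R=600$ and $W=[-R,R]$. Put
$$v_0(t)=\begin{cases}\frac12-2\operatorname{dist}\bigl(t,\{\pm\frac14,\pm1\}\bigr),&|t|\le1,\\ t^2/2,&|t|\ge1,\end{cases}\qquad p(t)=\frac{\max(t^2,1)}2.$$
Then $p$ is convex and $p\ge v_0$. The gain of a scheme $\nu$ on $W$ is
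$$\int_W(p-v_0)\,dt-\int(p-v_0)\,d\nu-\Bigl(\int_Wp\,dt-\int p\,d\nu\Bigr),$$
and both subtracted terms are nonnegative. They both vanish if we send one signal on $(-\frac34,\frac14)$, send another on the rest of $(-1,1)$, and report all other waits exactly.

They cannot both vanish for an interval scheme. If the second vanishes, then $p$ is affine on every cell, so all cells lie in $(-1,1)$. If the first also vanishes, then the cells cover $(-1,1)$ up to a null set, and each has midpoint $\pm\frac14$. But one such cell has length at most $3/2$, and two disjoint ones have total length at most $1$.

Moreover, the supremum defining $\Phi_1(v_0;W)$ is attained. Take a maximizing sequence, order each family of cells by decreasing length, and pass to a subsequence along which all endpoints converge. The $n$th cell has length at most $2R/n$, and $|w_1(Q)|\le|Q|\operatorname{osc}_Qv_0$. So the total contribution of the cells after the $n$th tends to zero uniformly, and the limiting family is a maximizer. It follows that
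$$2\eta:=\Phi_2(v_0;W)-\Phi_1(v_0;W)>0.$$

We now transfer this gap to $v=B+t^2/2$. The function $\psi=v_0-t^2/2$ is continuous, vanishes at $0$ and outside $[-1,1]$, and satisfies $|\psi|\le1$. Let $\delta=\min(1,\eta/(12R))$, and let $\mathcal A$ be the event that
$$|B-\psi|\le\delta\ \text{ on }[-2R,2R],\qquad|B(t)|\le|t|\ \text{ for }|t|\ge2R.$$
This event has positive probability, by the support theorem for Brownian motion and independence of increments.

On $\mathcal A$, consider a cell of length $\ell$ containing $R$ or $-R$. If $\ell\le R-1$, then $|B|\le\delta$ on the cell, so $w_2\le2R\delta$. If $\ell>R-1$, then $|B|\le3\ell$ on the cell, and Lemma 5.1 gives $w_2\le6\ell^2-\ell^3/96<0$. Together with (5.1), this shows that on $\mathcal A$,
$$\Phi_2(v;W)-\Phi_1(v;W)-\Delta(R)-\Delta(-R)\ge2\eta-12R\delta\ge\eta.$$

Tile $[0,2Rn]$ by $n$ translates of $W$. Call the tile centred at $s$ *good* if $B(s+\cdot)-B(s)$ satisfies $\mathcal A$. Cut at the endpoints of the good tiles, and apply the left half of (5.2) to $\Phi_2$ and the right half to $\Phi_1$. On $[0,2Rn]$, the difference $\Phi_2-\Phi_1$ is then at least $\eta$ times the number of good tiles. Taking expectations gives $\gamma_2-\gamma_1\ge\eta\,\mathbb P(\mathcal A)/(2R)>0$. □

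## 6. Optimizing for N Sampled Customers

We return to the prior $\mu$ on $[0,1]$. Call a nondegenerate compact interval $I\subseteq[0,1]$ *regular* if, on $I$, the prior has a continuous positive density $f$, and $g$ is $C^1$ with $g>0$ and $g'<0$. On such an interval, $\kappa:=-g'=D''$ is positive. Define
$$J(I)=\int_If(t)\,g(t)^{2/3}\,|g'(t)|^{-1/3}\,dt.$$

We compute the optimal value with an extra parameter $\theta$ that scales the curvature. Varying $\theta$ will then reveal the loss on the population.

**Lemma 6.1.** *Let $I$ be regular, $r\in\{1,2\}$ and $\theta>0$. Then, in probability,*
$$N^{2/3}\,\Phi_r\bigl(D_N+(\theta-1)D;I\bigr)\longrightarrow\gamma_r\,\theta^{-1/3}J(I).$$

*Proof.* Let $\tau=1-D$. The Komlós–Major–Tusnády theorem [16] couples the sample with a Brownian motion $B$ so that
$$\sup_{[0,1]}\bigl|D_N-D-N^{-1/2}\bigl(B(\tau)-\tau B(1)\bigr)\bigr|=O_{\mathbb P}\Bigl(\frac{\log N}N\Bigr).$$
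By (5.1), this error is negligible. Up to a constant, the term $-N^{-1/2}\tau B(1)$ merely replaces $\theta$ by $\theta+N^{-1/2}B(1)$. Since $D$ is convex on $I$, the gain of every scheme is nonincreasing in $\theta$, and the claimed limit is continuous in $\theta$. It therefore suffices to prove the limit, for each fixed $\theta$, for the payoff
$$v=N^{-1/2}B(\tau)+\theta D.$$

Fix $L$ and cut $I$ into $n=\lceil|I|N^{1/3}/L\rceil$ equal blocks. Write their length as $Lh$, so that $Nh^3\to1$. For the block starting at $x$, let
$$X_x=N\,\Phi_r(v;[x,x+Lh]).$$
These variables depend on disjoint increments of $B$, so they are independent.

Substitute $t=x+hz$ and discard an affine function. Then $X_x$ is the value of $\Phi_r$ on $[0,L]$ for the density $f(x+hz)$ and the payoff
$$\sqrt{Nh^3}\;\widetilde B\Bigl(\frac{\tau(x+hz)-\tau(x)}h\Bigr)+Nh^3\,\theta\,\frac{D(x+hz)-D(x)-hzD'(x)}{h^2},$$
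where $\widetilde B$ is a standard Brownian motion. To compute moments, we may use the same $\widetilde B$ for all $x$ and $N$. Uniformly in $x$ and $z$, the density differs from $f(x)$ by $o(1)$, and the payoff differs by $o(1)$ from
$$\widetilde B(g(x)z)+\theta\kappa(x)z^2/2.$$

Multiplying a density by factors $1+O(\delta)$ has a small effect on any fixed signalling rule. It reweights the signals by factors $1+O(\delta)$ and moves each posterior mean by $O(\delta L)$. By uniform continuity and (5.1), replacing the density and payoff by their limits therefore changes $X_x$ by $o(1)$, uniformly in $x$.

For fixed $L$, all the $X_x$ are bounded by $C(1+\sup_{[0,CL]}|\widetilde B|)$. Hence their second moments are bounded. Dominated convergence and (5.3) give, uniformly in $x$,
$$\mathbb EX_x=H_L(x)+o(1),\qquad H_L=\frac{fg}{\theta\kappa}\,\phi_r\bigl(L(\theta\kappa)^{2/3}g^{-1/3}\bigr).$$
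The function $H_L$ is continuous, by (5.1) and (5.3). Chebyshev's inequality now yields
$$N^{-1/3}\sum_xX_x\longrightarrow\frac1L\int_IH_L(t)\,dt\quad\text{in probability}.$$

By (5.2) and Lemma 5.2, the difference $N^{2/3}\Phi_r(v;I)-N^{-1/3}\sum_xX_x$ is nonnegative and has expectation at most $C(n-1)N^{-1/3}\le C/L$. This last constant does not depend on $L$. Finally, Lemma 5.3 gives
$$\frac1L\int_IH_L(t)\,dt\longrightarrow\gamma_r\theta^{-1/3}J(I)\qquad(L\to\infty).$$
Letting $N\to\infty$ and then $L\to\infty$ completes the proof. □

**Theorem 6.2.** *Suppose $[0,1]$ is regular, and put $J=J([0,1])$. Let $\nu_N$ maximize $\int D_N\,d\nu$, up to an error $o(N^{-2/3})$, among interval schemes ($r=1$) or among all schemes ($r=2$). Then, in probability,*
$$N^{2/3}\int D_N\,d(\nu_N-\mu)\longrightarrow\gamma_rJ,\qquad N^{2/3}\int D\,d(\mu-\nu_N)\longrightarrow\frac{\gamma_rJ}3.$$
*The constants satisfy $0<\gamma_1<\gamma_2<\infty$ and do not depend on $f$ or $g$.*

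*Proof.* The claims about the constants are Lemmas 5.3 and 5.4. Let $\Gamma_N$ and $\Lambda_N$ be the two scaled quantities in the display. Lemma 6.1 with $\theta=1$ gives the limit of $\Gamma_N$.

For every $\theta>0$, the scheme $\nu_N$ is feasible in the problem with parameter $\theta$. Hence
$$\Gamma_N-(\theta-1)\Lambda_N\le\gamma_r\theta^{-1/3}J+o_{\mathbb P}(1).$$
Taking $\theta=1\pm\delta$, with $0<\delta<1$, gives
$$\gamma_rJ\,\frac{1-(1+\delta)^{-1/3}}\delta-o_{\mathbb P}(1)\le\Lambda_N\le\gamma_rJ\,\frac{(1-\delta)^{-1/3}-1}\delta+o_{\mathbb P}(1).$$
Both fractions tend to $1/3$ as $\delta\to0$. □

## 7. Ruling Out Few Signals and Monotonic Structure

We can now show that the order in Theorem 4.3 is sharp. The argument is local, so the population demand need not be convex everywhere.

**Theorem 7.1.** *Let $\mu$ have a continuous positive density on $[0,1]$. Suppose that $\int D\,d\nu$ has a unique maximizer $\nu^*$ among attainable laws, and that $\nu^*$ agrees with $\mu$ on some regular interval. Then there is $c>0$ such that, with probability tending to one, every optimal scheme has $K\ge cN^{1/3}$ and no interval scheme is optimal.*

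*Proof.* Call the regular interval $I^+$. By Lemma 5.4, we can choose a compact interval $I$ in its interior such that
$$\gamma_1J(I^+)<\gamma_2J(I).\tag{7.1}$$

Every optimal $\nu$ satisfies
$$\int D\,d\nu\ge\int D\,d\nu^*-2\sup_{[0,1]}|D_N-D|.$$
The last term tends to zero in probability, and $D$ is continuous. By compactness and uniqueness, with probability tending to one all optimal laws lie in any prescribed weak neighbourhood of $\nu^*$.

Choose three disjoint open intervals in each component of $I^+\setminus I$. With probability tending to one, every optimal law gives all six positive mass. Inside one of its cells, the law of a bi-pooling scheme has at most two atoms and no other mass. So in every optimal bi-pooling scheme, each cell that meets $I$ is contained in $I^+$. We work on this event.

Take any optimal bi-pooling scheme, and let $Q$ be the union of $I$ and the cells meeting it. Then $I\subseteq Q\subseteq I^+$, and the scheme restricts to a scheme $\nu_Q$ for $\mu|_Q$. Put
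$$\Gamma=\int D_N\,d(\nu_Q-\mu|_Q),\qquad\Lambda=\int D\,d(\mu|_Q-\nu_Q).$$
We could replace $\nu_Q$ by any other scheme for $\mu|_Q$, so optimality gives $\Gamma\ge\Phi_2(D_N;I)\ge0$.

If the scheme is an interval scheme, then also $\Gamma\le\Phi_1(D_N;I^+)$. By Lemma 6.1 and (7.1), these two bounds are incompatible with probability tending to one. This proves the claim about intervals.

Next, Lemma 6.1 with $\theta=1/2$ shows that, with probability tending to one,
$$\Lambda/2\le\Gamma+\Lambda/2\le\Phi_2(D_N-D/2;I^+)\le CN^{-2/3}.$$
If the scheme has at most $k$ posterior means, Lemma 5.1 gives $\Lambda\ge c/k^2$. Hence $k\ge cN^{1/3}$.

Finally, take an arbitrary optimal scheme. After merging, its law is supported on a set $S$ of $K$ points. The optimal laws supported on $S$ form a nonempty closed face of the attainable set, so one of them is an extreme point of that set. By Fact 3.1, it comes from an optimal bi-pooling scheme with at most $K$ posterior means. Thus $K\ge cN^{1/3}$. □

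If $[0,1]$ is regular, then $D$ is strictly convex, so $\nu^*=\mu$ is the unique population optimum. Also $\log g$ has bounded variation. Theorems 4.3 and 7.1 then both apply, and $K=\Theta(N^{1/3})$ for every optimal scheme with probability tending to one.

## 8. Conclusion and Applications

Consider customers whose thresholds are exponential with rate $\lambda$, and any prior with a continuous positive density on $[0,1]$. All three theorems apply, and
$$J=\mathbb E_{t\sim\mu}\,e^{-\lambda t/3}.$$

Suppose first that the $N$ sampled customers are the restaurant's actual clientele. With high probability, its optimal scheme uses order $N^{1/3}$ signals, and disjoint intervals are not optimal. Insisting on intervals costs asymptotically $(\gamma_2-\gamma_1)JN^{1/3}$ customers. Overlapping reports, which Compton and Wang examine in Yelp data, are therefore not in themselves evidence against optimization.

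Suppose instead that the sample only stands in for the population. Then the comparison reverses. Every three customers that the fitted scheme appears to gain over truthful reporting correspond asymptotically to one customer lost, in expectation, from a fresh group of the same size. Fitting only interval schemes multiplies this loss by the universal factor $\gamma_1/\gamma_2<1$.

We have characterized $\gamma_1$ and $\gamma_2$ through Brownian motion but have not evaluated them. We also leave open whether $K/N^{1/3}$ converges.
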